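# Model-Agnostic Private Aggregation Beyond the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In subsample-and-aggregate, $k$ classifiers vote on each query, and a differentially private aggregator turns the votes into a label. The aggregator of Bassily, Thakkar and Thakurta reads only the vote count, and it tolerates about $(\epsilon k)^2$ queries on which the classifiers are divided. We ask whether it helps to read *who cast which vote*, still without seeing the queries or the classifiers. For every semialgebraic class, including halfspaces and ReLU networks, we construct an aggregator that tolerates $\tilde\Omega((\epsilon k)^3)$ such queries in an i.i.d. stream. Its privacy holds for arbitrary classifiers and adaptive queries. For a fixed class, $n$ realizable examples and $m\ge\epsilon n$ queries, the misclassification rate improves from $\tilde O(m/(\epsilon n)^2)$ to $\tilde O(\sqrt m/(\epsilon n)^{3/2})$. The cubic bound is optimal for every class of infinite Littlestone dimension, and for those classes vote counts alone cannot beat the quadratic bound. When the Littlestone dimension is finite, a second aggregator answers exponentially many queries.

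## 1 Introduction

A model-agnostic private predictor trains $k$ classifiers, called *teachers*, on disjoint parts of a private dataset. For each query it collects a *ballot*, the vector of their $k$ predictions, and passes it to a private aggregator. The aggregator sees neither the feature vector nor the teachers' parameters, and it must be private whatever the teachers are.

Bassily, Thakkar and Thakurta [3] showed that such an aggregator needs to pay only for *contested* queries, those on which each label receives more than a third of the votes. Their aggregator tolerates $\tilde\Theta((\epsilon k)^2)$ contested queries. Fingerprinting codes show that this is optimal for arbitrary teachers [9, 26].

However, the teachers in [3] belong to a hypothesis class, and this fact is used only to bound their error. The class also constrains the patterns in which teachers can disagree. Those patterns are visible in the ballots and are lost when the votes are added up. We therefore ask:

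> *How many contested queries can a private aggregator tolerate if it reads whole ballots, and nothing else?*

We answer this question, up to logarithmic factors, for semialgebraic classes of infinite Littlestone dimension. The answer is $(\epsilon k)^3$, and the exponent does not depend on the number of parameters.

**Related Work:** The aggregators of [3, 12, 22, 23] use vote counts. Refinements of the sparse vector technique [8, 10, 16] improve the accounting, but remain quadratic on contested queries. We know of no earlier super-quadratic guarantee from ballots alone for halfspaces of general fixed dimension. Data lying in an unknown low-dimensional subspace can be handled privately [25], but even thresholds produce ballot matrices of full rank.

Predictors that read the feature vectors and use them to retrain can answer far more queries. Examples are the student of [3] and the predictors of [20, 21, 27]. Theorem 4.1 shows that their dependence on the number of queries cannot be obtained from ballots.

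The closest results concern fingerprinting. The Boneh–Shaw code [6] consists of thresholds and has cubic length, which cannot be shortened for that construction [24]. The unstructured code of Tardos [26] has quadratic length. Our main theorem implies that every code of bounded sign-rank needs nearly cubic length (Remark 2).

**Our Techniques:** The aggregator cannot observe the true geometry of the teachers and queries, so it privately invents one that agrees with about $\epsilon k$ early ballots. A counting argument shows that *any* such geometry explains a typical later ballot with only $\tilde O(1/\epsilon)$ exceptions.

In the invented geometry we maintain a public distribution of virtual teachers. We estimate each vote count by a soft minimum, over explanations of the ballot, of the virtual count plus a penalty for each real teacher left unexplained. A teacher then affects the answer only if a competitive explanation gets its vote wrong.

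On about one in $(\epsilon k)^2$ contested queries, we publish two explanations and retire the teachers they get wrong. Retirement pays for privacy. Many teachers can retire at once only if the ballot is poorly explained or the virtual distribution loses entropy, so we can afford about $\epsilon k$ such audits.

Several ingredients are borrowed: the exponential mechanism [19], synthetic data [5], Lipschitz extensions in privacy [17], and the entropy potential of private multiplicative weights [15]. The privacy analysis combines moment accounting [1] with the charging arguments of [10, 14, 16].

### 1.1 Our Contributions

**A cubic number of contested queries:** Section 3 contains our main result.

**Informal Theorem 1.1** (Corresponding to Theorems 3.1, 3.2 and 3.4). *For every semialgebraic class, there is an $(\epsilon,\delta)$-differentially private aggregator that reads only ballots and tolerates $\tilde\Omega((\epsilon k)^3)$ contested queries in an i.i.d. stream. With $n$ realizable examples, it answers $m$ queries with misclassification rate $\tilde O\big(1/(\epsilon n)+\sqrt m/(\epsilon n)^{3/2}\big)$.*

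The hidden factors depend on the class. For halfspaces and ReLU networks, they are polynomial in the number of parameters and inputs. The result is statistical: the aggregator has a setup phase that takes exponential time.

**A gap between cubic and exponential:** Section 4 determines when the cubic bound can be exceeded.

**Informal Theorem 1.2** (Corresponding to Theorems 4.1 and 4.2). *For a class of infinite Littlestone dimension, no aggregator tolerates more than $O((\epsilon k)^3)$ contested queries, and none that reads only vote counts tolerates more than $O((\epsilon k)^2)$. For Littlestone dimension $L$, an aggregator that knows only $L$ handles $m$ adaptive queries with $2^{O(L)}\log(2/\delta)\log(2m)/\epsilon$ teachers.*

## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ and $\epsilon,\delta\in(0,1]$. For teachers $h_1,\dots,h_k$, the ballot of a query $x$ is $v=(h_1(x),\dots,h_k(x))$. Its *tally* is $\bar v=\frac1k\sum_jv_j$, and it is *contested* if $|\bar v|<1/3$. An *aggregator* receives $m$ ballots online and answers each with $+1$, $-1$ or $\perp$. If it halts, all its remaining answers are $\perp$. For a distribution $\nu$, we write $\nu(g)$ for the mean of $g$ under $\nu$.

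**Definition 2.1** (Privacy). *An adversary fixes $i\in[k]$. In each round, after seeing the earlier answers, it proposes two ballots that agree outside coordinate $i$. Let $P$ be the law of the answers when the first ballot is always used, and $P'$ the law when the second is. The aggregator is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for every adversary and event $E$.*

When the teachers are trained on disjoint data, this implies $(\epsilon,\delta)$-differential privacy for the training set.

**Definition 2.2** (Tolerance). *Let $1\le T\le m$. An aggregator tolerates $T$ contested queries for $\mathcal H$ if the following holds for all $h_1,\dots,h_k\in\mathcal H$ and every distribution $\mathcal D$ under which a query is contested with probability at most $T/m$. On $m$ i.i.d. queries from $\mathcal D$, with probability at least $0.9$, every uncontested query receives its majority label.*

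A *trace* of length $s$ is a set $\{(h(x_1),\dots,h(x_s)):h\in\mathcal H\}$, where $x_1,\dots,x_s\in\mathcal X$. A *dual trace* of length $s$ is a set $\{(h_1(x),\dots,h_s(x)):x\in\mathcal X\}$, where $h_1,\dots,h_s\in\mathcal H$. Repetitions are allowed.

**Definition 2.3** (Tame class). *For $d\ge1$, the class $\mathcal H$ is $d$-tame if, for every $s\ge1$, it has at most $(2s)^{ds}$ distinct traces of length $s$, each of size at most $(2s)^d$, and the same holds for dual traces.*

A class is *semialgebraic of format $(r,M)$*, where $M\ge2$, if its hypotheses and points are indexed by $w,x\in\mathbb R^r$, and $h_w(x)$ is a fixed function of the signs of at most $M$ polynomials in $(w,x)$ of degree at most $M$.

**Lemma 2.4.** *A semialgebraic class of format $(r,M)$ is $O(r^2\log M)$-tame.*

*Proof.* We use two facts about a family of $N$ real polynomials of degree at most $M$ [4, Chapters 7 and 14].

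- In $n$ variables, its sign conditions have at most $(O(NM))^n$ connected components in total.
- (Block elimination.) Suppose the variables are $(w,y)$ with $w\in\mathbb R^r$. There is a family of $(NM)^{O(r)}$ polynomials in $y$, of degree $M^{O(r)}$, with the following property. On each connected component of each of its sign conditions, the set of sign vectors that the original family attains as $w$ varies is constant.

Take $y=(x_1,\dots,x_s)$ and $N=Ms$. The first fact bounds the size of a trace by $(Ms)^{O(r)}$. The second fact, followed by the first with $n=rs$, bounds the number of traces by $(Ms)^{O(r^2s)}$. Exchanging $w$ and $x$ gives the dual bounds. $\square$

For halfspaces this gives $d=O(r^2)$, which is the classical count of order types [13]. A ReLU network with at most $r$ weights and $r$ inputs has $M=2^{O(r)}$, and hence $d=O(r^3)$.

The *exponential mechanism* [19] samples one of $N$ candidates with probability proportional to $e^{-\eta\cdot\mathrm{score}}$. The sampled score exceeds the minimum by more than $t/\eta$ with probability at most $Ne^{-t}$. Changing every score by at most $1$ changes every probability by a factor of at most $e^{2\eta}$.

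### 2.1 Charging Framework

We compare an execution with one in which teacher $i$ is *absent*. This means that it is omitted from all sums and counts, while the parameter $k$ is unchanged. The transcript may include more than the answers. We may assume that the adversary is deterministic, so its ballots are functions of the transcript.

**Lemma 2.5.** *Let $\lambda\ge(2/\epsilon)(4+\ln(3/\delta))$. Let $P_t,P'_t$ be the laws of step $t$, given a common past, with teacher $i$ present and absent. Suppose that for every adversary, and for both orders of these two executions, there are charges $c_t\ge0$, determined by the transcript through step $t$, such that*
$$\mathbb E_{P_t}\big[(P_t/P'_t)^\lambda e^{-c_t}\big]\le1\qquad\text{and}\qquad\textstyle\sum_tc_t\le4 .$$
*Then the aggregator is $(\epsilon,\delta)$-DP.*

*Proof.* The running product of the bracketed terms is a supermartingale. Thus the transcript laws satisfy $\mathbb E_P(P/P')^\lambda\le e^4$. By Markov's inequality, $P/P'>e^{\epsilon/2}$ has $P$-probability at most $\delta/3$. Removing teacher $i$ and then inserting its replacement gives parameters $\epsilon$ and $(1+e^{1/2})\delta/3\le\delta$. $\square$

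---

**Algorithm 1** $\mathsf{Test}(a,\tau,\kappa)$ [8, 10]: Three-way comparison, for $\kappa\tau\ge1$

1. Draw $\xi\sim\mathsf{Lap}(1/\kappa)$.
2. If $|a+\xi|\le\tau$, output $\perp$. Otherwise output $\mathrm{sign}(a+\xi)$.

---

**Lemma 2.6.** *Let $P,P'$ be the output laws of $\mathsf{Test}$ on inputs $a,a'$ with $\kappa|a-a'|\le\zeta$. If $\lambda\ge2$ and $100\lambda^2\zeta^2\le\rho\le1$, then $\mathbb E_P[(P/P')^\lambda(1-\rho\mathbf 1_\perp)]\le1$.*

*Proof.* By symmetry, assume $a\ge0$. Then
$$q:=P(\perp)\ge\tfrac12e^{-\kappa a}(1-e^{-\kappa\tau})\ge\tfrac12e^{-\kappa(a+\tau)}=P(-1).$$
Let $z=P'/P-1$. We have $|\ln(1+z)|\le\zeta$, $|z|\le2\zeta$ and $\mathbb E_Pz=0$. The outcomes $-1$ and $\perp$ contribute at most $4q\zeta$ to $\mathbb E_P|z|$. Since $z$ has mean zero, so does the outcome $+1$. Hence $\mathbb E_Pz^2\le16q\zeta^2$.

As $\lambda\zeta\le0.1$, Taylor's theorem gives $(1+z)^{-\lambda}\le1-\lambda z+\lambda^2z^2$. The expectation in the statement is therefore at most $1+16\lambda^2\zeta^2q-e^{-0.1}\rho q\le1$. $\square$

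**Lemma 2.7.** *Let $\lambda\ge2$ and $\eta=1/(20\lambda)$. Let $P$ and $P'=fP/Z$ be distributions, where $f=1$ outside a set $S$ and $e^{-\eta}\le f\le e^\eta$ on $S$. Put $q=P(S)$. Then $|\ln Z|\le2q\eta$ and $\mathbb E_P[(P/P')^\lambda e^{-\mathbf 1_S}]\le1-q/3$.*

*Proof.* The first claim follows from $1-q\eta\le Z\le1+2q\eta$. Since $P/P'=Z/f$, the expectation is at most $e^{q/10}(1-q+qe^{-0.95})\le e^{-q/2}\le1-q/3$. $\square$

## 3 Privately Answering Cubically Many Contested Queries

Fix a $d$-tame class $\mathcal H$, and set
$$\sigma=\frac1{200},\quad \Lambda=\ln\frac{100km}{\delta},\quad B=d\Lambda,\quad \Gamma=2dB,\quad \lambda=\frac{4\Lambda}\epsilon,\quad \eta=\frac1{20\lambda},$$
$$\kappa=\frac\Lambda\sigma,\quad s=\Big\lfloor\frac{\sigma\eta k}{2B}\Big\rfloor,\quad \Delta=\frac{8B}{\sigma k},\quad \theta=\frac\eta\Delta,\quad p=1200(\lambda\kappa\Delta)^2 .$$
Throughout this section we assume $\epsilon k\ge C_0(d\Lambda)^3$ for a sufficiently large absolute constant $C_0$. Substitution then gives
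$$2\Gamma/\sigma^2<s\le k,\qquad 200s(\lambda\kappa)^2\le k^2,\qquad \Gamma/\theta\le\sigma,\qquad p\le1,\qquad \Delta\ge2/k. \tag{1}$$

---

**Algorithm 2** $\mathcal A_{\mathsf{cubic}}$: Private aggregation in an invented geometry

**Input:** a stream of $m$ ballots, the class $\mathcal H$, and the parameters above.

*Phase I: collect anchors.*

1. Answer each ballot with $\mathsf{Test}(\bar v,1/4,\kappa)$ until $\perp$ has been output $s$ times. Call those $s$ queries the *anchors*. The *signature* $u_j\in\{\pm1\}^s$ lists the votes of teacher $j$ on them.

*Phase II: invent a geometry.*

2. Sample a trace $U$ of length $s$ with probability proportional to $\exp(-\eta\,|\{j:u_j\notin U\}|)$. Let $A\leftarrow\{j:u_j\in U\}$ be the set of *active* teachers.
3. By a rule that depends only on $U$, choose points $\hat x_1,\dots,\hat x_s$ whose trace is $U$, and for each $u\in U$ a hypothesis $\hat h_u\in\mathcal H$ that labels them by $u$. Let $\mathcal G=\{u\mapsto\hat h_u(x):x\in\mathcal X\}$, a set of functions on $U$.
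4. Sample a tuple from $U^s$, with empirical distribution $\tilde\mu$, with probability proportional to $\exp\big(-\eta\max_{g\in\mathcal G}|k\tilde\mu(g)-\sum_{j\in A}g(u_j)|\big)$. Let $W\leftarrow U$.

*Phase III: for each further ballot $v$, do the following.*

5. Let $\nu$ be the maximum-entropy distribution on $W$ that satisfies $|\nu(g)-\tilde\mu(g)|\le7\sigma$ for all $g\in\mathcal G$. Halt if there is none.
6. Let $\ell(g)=|\{j\in A:g(u_j)\ne v_j\}|$ and $\bar v_A=\frac1k\sum_{j\in A}v_j$. For $g\in\mathcal G$ and an extra symbol $\star$, put
$$\mathrm{val}(g)=\nu(g)+\Delta\,\ell(g),\qquad \mathrm{val}(\star)=\bar v_A+14\sigma .$$
7. Let $\hat v=-\theta^{-1}\ln\sum_{g\in\mathcal G\cup\{\star\}}e^{-\theta\,\mathrm{val}(g)}$. Output $\mathsf{Test}(\hat v,20\sigma,\kappa)$.
8. If the output is $\perp$, then with probability $p$ perform an *audit*:
   - Independently sample $g\in\mathcal G\cup\{\star\}$ with weights $e^{-\theta\,\mathrm{val}(g)}$ and $g'\in\mathcal G$ with weights $e^{-\eta\ell(g')}$. Halt if $g=\star$.
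   - Remove from $A$ every $j$ with $g(u_j)\ne v_j$ or $g'(u_j)\ne v_j$.
   - Remove from $W$ every $u$ with $g(u)\ne g'(u)$.

---

Tameness gives $|U|\le e^B$ and $2|\mathcal G|\le2(2|U|)^d\le e^\Gamma$. Steps 2 and 4 each have at most $e^{sB}$ candidates. The signature of an active teacher always lies in $W$, because a teacher that survives an audit satisfies $g(u_j)=v_j=g'(u_j)$.

**Theorem 3.1** (Privacy guarantee for $\mathcal A_{\mathsf{cubic}}$). *Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof.* We apply Lemma 2.5. The transcript consists of the answers, the samples of Steps 2 and 4, the audit coins, and the sampled pairs $(g,g')$. It determines $\mathcal G$, $W$ and $\nu$. Whether a teacher is active is determined by the transcript and that teacher's own votes. Hence, on a common transcript, every teacher other than $i$ has the same status in both executions.

In Phase I, charge $1/s$ for each $\perp$. Lemma 2.6 applies with $\zeta=\kappa/k$ and $\rho=1-e^{-1/s}\ge1/(2s)$, by (1). These charges total at most $1$.

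In Phase II, both scores have sensitivity $1$. A charge of $2\eta\lambda=0.1$ suffices for each sample.

In Phase III, treat each round as one step. If teacher $i$ is inactive in the execution where it is present, the two laws coincide and there is no charge. Otherwise let
$$S=\{g\in\mathcal G:g(u_i)\ne v_i\}\cup\{\star\},$$
and charge $\mathbf 1[g\in S]+\mathbf 1[g'\in S]$ if an audit occurs. After a positive charge, either teacher $i$ is inactive or the algorithm has halted. These charges therefore total at most $2$.

Teacher $i$ changes the sampling weights of Step 8 only on $S$, and by a factor of at most $e^\eta$. For $\star$, this uses $\theta/k\le\eta$. Let $q$ be the probability of $S$ under the sampling distribution of $g$ in the execution $P$. By Lemma 2.7, the two values of $\hat v$ differ by at most $2q\eta/\theta=2q\Delta$.

By the same lemma, the draws of $g$ and $g'$ contribute factors of at most $1-q/3$ and $1$ to the charged moment. Given the answer $\perp$, Step 8 therefore contributes at most $1-pq/3$. Now apply Lemma 2.6 with $\zeta=2\kappa q\Delta$ and
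$$\rho=pq/3=400(\lambda\kappa\Delta)^2q\ge100\lambda^2\zeta^2 .$$
The charged moment of the round is at most $1$, and all charges together total less than $4$. $\square$

**Theorem 3.2** (Utility guarantee for $\mathcal A_{\mathsf{cubic}}$). *There is an absolute constant $c>0$ such that Algorithm 2 tolerates $T$ contested queries for $\mathcal H$ whenever*
$$T\le\frac{c\,(\epsilon k)^3}{d^7\Lambda^{12}} .$$

*Proof.* Fix teachers in $\mathcal H$ and a distribution $\mathcal D$ as in Definition 2.2. Let $\psi(x)$ be the probability that the test of Step 1 outputs $\perp$ on $x$, and let $\bar\psi=\mathbb E_{\mathcal D}\psi$. An uncontested $x$ has $\psi(x)\le e^{-\Lambda}$, so $m\bar\psi\le2T$.

For the analysis, continue Phase I beyond round $m$ if it has not ended. The anchors are then i.i.d. from the distribution $\mathcal D'$ that has density $\psi/\bar\psi$ with respect to $\mathcal D$. Let $A_0$ be the initial active set, and define
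$$\ell^*(x)=\min_{g\in\mathcal G}\big|\{j\in A_0:g(u_j)\ne h_j(x)\}\big| .$$
We first show that the invented geometry explains fresh ballots, although it need not resemble the true one.

**Lemma 3.3.** *With probability at least $0.99$ over the anchors, every possible choice of $U$ satisfies $\mathbb E_{\mathcal D'}\ell^*\le16B\Gamma\Lambda\,k/s$.*

*Proof.* For $b\in[s]$ and $J\in[k]^b$, write $h_J(x)$ for the votes of the teachers in $J$. There are at most $k^b(2b)^{db}\le e^{2bB}$ pairs $(J,R)$ in which $R$ is a dual trace of length $b$. If $\Pr_{\mathcal D'}[h_J(x)\notin R]>4bB/s$, then $R$ contains the votes of $J$ on all anchors with probability at most $e^{-4bB}$. Since $\sum_be^{-2bB}\le0.01$, we may assume that this happens for no such pair.

Now fix any $U$ with $A_0\ne\emptyset$, since otherwise $\ell^*=0$. For $J\in A_0^b$, the set $R_J=\{(g(u_j))_{j\in J}:g\in\mathcal G\}$ is the dual trace of $(\hat h_{u_j})_{j\in J}$. It contains the votes of $J$ on the $t$-th anchor, as witnessed by $\hat x_t$. Therefore
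$$\Pr_{\mathcal D'}[h_J(x)\notin R_J]\le4bB/s .$$
This inequality also holds, trivially, when $b>s$.

Let $t\in[k]$ and $b=\lceil k\Gamma/t\rceil\le2k\Gamma/t$. If $\ell^*(x)\ge t$, a uniformly random $J\in A_0^b$ satisfies $h_J(x)\in R_J$ with probability at most $|\mathcal G|(1-t/k)^b\le1/2$. Averaging the last display over $J$ gives
$$\Pr_{\mathcal D'}[\ell^*(x)\ge t]\le\frac{8bB}s\le\frac{16B\Gamma k}{st}.$$
Sum over $t$, using $1+\ln k\le\Lambda$. $\square$

**Good events.** With probability at least $0.94$, the conclusion of Lemma 3.3 and the following three events all hold.

- (a) Every Laplace variable in the $m$ rounds has magnitude at most $\sigma$. This fails with probability at most $me^{-\Lambda}\le0.01$.
- (b) The scores sampled in Steps 2 and 4 are within $2sB/\eta\le\sigma k$ of their minima. This fails with probability at most $2e^{-sB}\le0.02$.
- (c) Every audit has $\mathrm{val}(g)\le\min\mathrm{val}+2\Gamma/\theta$ and $\ell(g')\le\min\ell+2\Gamma/\eta$. This fails with probability at most $2me^{-\Gamma}\le0.02$.

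Under (a), Phase I gives every uncontested query its majority label.

The true trace of the anchors has score $0$ in Step 2, so (b) gives $|A_0|\ge(1-\sigma)k$. By Hoeffding's inequality and $s>2\Gamma/\sigma^2$, some $s$-tuple of signatures approximates the mean over $A_0$ of every $g\in\mathcal G$ to within $\sigma$. Its score in Step 4 is at most $2\sigma k$. Under (b), the sampled tuple thus has score at most $3\sigma k$.

**Healthy rounds.** Assume (b), and call a state of Phase III *healthy* if $|A|\ge(1-2\sigma)k$. In a healthy state,
$$\Big|\frac1k\sum_{j\in A}g(u_j)-\tilde\mu(g)\Big|\le5\sigma\qquad\text{for all }g\in\mathcal G .$$
The empirical distribution of the active signatures is then feasible in Step 5, so $\nu$ exists. Moreover, $\frac1k\sum_{j\in A}g(u_j)$ is within $12\sigma$ of $\nu(g)$, and within $2\ell(g)/k\le\Delta\ell(g)$ of $\bar v_A$. Hence
$$\bar v_A-12\sigma\le\mathrm{val}(g)\le\bar v_A+12\sigma+2\Delta\ell(g)\qquad\text{for all }g\in\mathcal G. \tag{2}$$
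Since $\min\mathrm{val}-\Gamma/\theta\le\hat v\le\mathrm{val}(\star)$ and $|\bar v_A-\bar v|\le2\sigma$, we obtain $|\hat v-\bar v|\le16\sigma$.

This bound has two consequences. First, under (a), a healthy round gives an uncontested query its majority label. Second, $|\hat v+\xi|\le20\sigma$ implies $|\bar v+\xi|\le1/4$. A healthy round therefore outputs $\perp$ on $x$ with probability at most $\psi(x)$. It remains to show that the state stays healthy and that the algorithm does not halt.

**The cost of the audits.** Put $F(x)=\ell^*(x)+2\Gamma/\eta$. Let $\Sigma$ be the sum of $F(x)$ over all queries audited in healthy states. Condition on any outcome of Phases I and II that satisfies (b) and Lemma 3.3. The later queries are fresh, so
$$\mathbb E\,\Sigma\le mp\,\mathbb E_{\mathcal D}[\psi F]\le2Tp\,\mathbb E_{\mathcal D'}F .$$
By Lemma 3.3 and the choice of parameters,
$$\mathbb E_{\mathcal D'}F=O\Big(\frac{d^4\Lambda^5}\epsilon\Big),\qquad p=O\Big(\frac{d^2\Lambda^6}{(\epsilon k)^2}\Big),\qquad \Delta=O\Big(\frac{d\Lambda}k\Big).$$
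Thus $\Delta\,\mathbb E\,\Sigma=O\big(Td^7\Lambda^{12}/(\epsilon k)^3\big)$. For small enough $c$, Markov's inequality gives
$$\Sigma\le\sigma/(2\Delta) \tag{3}$$
with conditional probability at least $0.99$. From now on assume (a)–(c) and (3). They hold together with probability at least $0.93$.

**Few teachers retire.** Consider an audit of a query $x$ in a healthy state. Apply (2) to a minimizer of $\ell$, and use (c) and (3). This gives
$$\mathrm{val}(g)\le\bar v_A+12\sigma+2\Delta F(x)\le\bar v_A+13\sigma ,$$
so $g\ne\star$. Let $\omega$ be the $\nu$-probability that $g$ and $g'$ disagree. By (c), we have $\ell(g')\le F(x)$ and
$$\Delta\ell(g)\le\nu(g')-\nu(g)+\Delta\ell(g')+2\Gamma/\theta\le2\omega+2\Delta F(x).$$
The audit therefore retires at most $3F(x)+2\omega/\Delta$ teachers.

Suppose the next state is also healthy, and let $\nu^+$ be its distribution. Then $\nu^+$ lies in the convex set on which $\nu$ maximizes the entropy $H$. Also, $\nu^+$ is supported on a set of $\nu$-probability $1-\omega$. The Pythagorean inequality for maximum entropy [11] gives
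$$H(\nu)-H(\nu^+)\ge\mathrm{KL}(\nu^+\|\nu)\ge-\ln(1-\omega)\ge\omega .$$

We now use induction on the audits. The initial state is healthy. Suppose all audits so far began in healthy states. Entropies lie in $[0,B]$, and the latest audit has $\omega\le1$. Their values of $\omega$ thus sum to at most $B+1\le2B$. The total number of retired teachers is at most
$$3\Sigma+4B/\Delta\le\sigma k/2+\sigma k/2 .$$
Since $|A_0|\ge(1-\sigma)k$, the next state is healthy. This completes the induction and the proof. $\square$

**Remark 1.** *The guarantee depends only on the ballots. It therefore also holds for subclasses of $\mathcal H$, and for teachers $h_j\circ\varphi$ with an arbitrary unknown feature map $\varphi$. Linear classifiers on a shared frozen network are one example. Moreover, all classes of a given format lie in one larger semialgebraic class, obtained by treating the coefficients and the truth table as parameters. At the price of a larger $d$, the aggregator needs to know only the format.*

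**Explicit misclassification rate:** We now choose the number of teachers as a function of the sample size.

**Theorem 3.4** (Misclassification rate in the realizable case). *Fix a tame class $\mathcal H$ and a learner that returns a consistent hypothesis in $\mathcal H$. Given $n$ i.i.d. realizable examples and $m$ i.i.d. queries from the same marginal, there is a choice of $k$ for which Algorithm 2, with probability at least $0.8$, has misclassification rate*
$$\tilde O\Big(\frac1{\epsilon n}+\frac{\sqrt m}{(\epsilon n)^{3/2}}\Big).$$

*Proof.* A tame class has finite VC dimension. With probability $0.99$, all $k$ teachers therefore have error at most $\alpha=\tilde O(k/n)$. As in [3], the points on which more than $k/3$ teachers err have mass at most $3\alpha$. Every other point is uncontested and has the correct majority.

Theorem 3.2 applies with $T=\max\{1,3\alpha m\}$ for a suitable $k=\tilde\Theta\big(1/\epsilon+\sqrt{m/(\epsilon^3n)}\big)$. If this gives $k>n$ or $3\alpha>1$, the claim is vacuous. Otherwise, by Markov's inequality, the exceptional points make up at most a $300\alpha$ fraction of the queries with probability $0.99$. $\square$

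For a fixed class, the corresponding rate in [3, Theorem 3.4] is $\tilde O(1/(\epsilon n)+m/(\epsilon n)^2)$. It becomes trivial at about $(\epsilon n)^2$ queries, whereas ours does so at about $(\epsilon n)^3$.

**Remark 2** (Fingerprinting codes). *Consider any $k\times m$ sign matrix of sign-rank at most $r$. Feed $\lceil m\ln(100m)\rceil$ uniformly random columns to Algorithm 2 for halfspaces in $\mathbb R^r$, with $\epsilon=1$ and $\delta=1/(10k)$. If $m\le k^3/\mathrm{poly}(r,\log k)$, this privately recovers every unanimous column with probability at least $0.8$. As in [9], such an algorithm defeats tracing. If someone is accused with probability $0.7$, then some user is accused with probability at least $0.7/k$, and still with probability more than $0.2/k$ after that user's row is replaced. Codes of sign-rank $r$ thus need length $k^3/\mathrm{poly}(r,\log k)$.*

## 4 From Cubically Many to Exponentially Many Queries

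We first adapt the Boneh–Shaw and Tardos arguments [6, 9, 26] to Definition 2.2. We use the fact that a class of infinite Littlestone dimension contains arbitrarily many thresholds (Shelah and Hodges; see [2]). That is, for every $k$ there are $h_1,\dots,h_k$ and $x_0,\dots,x_k$ with $h_j(x_t)=+1$ exactly when $j\le t$.

**Theorem 4.1** (Infinite Littlestone dimension). *Let $\mathcal H$ have infinite Littlestone dimension, let $\epsilon k\ge1$, and let $\delta\le1/(500k)$. If an $(\epsilon,\delta)$-DP aggregator tolerates $T$ contested queries for $\mathcal H$, then (i) $T=O((\epsilon k)^3)$, and (ii) if the aggregator reads only tallies, $T=O((\epsilon k)^2)$.*

*Proof.* Split the teachers into $K\le2\epsilon k$ consecutive blocks of size at most $\lceil1/\epsilon\rceil$. By group privacy, the aggregator is $(2,1/(16K))$-DP with respect to one block.

Draw the ballots independently. With probability $T/(3m)$, ballot $t$ is a *probe*. Otherwise it is all-plus or all-minus, with equal probability. Probes are drawn as follows, and $\xi_{ti}=0$ unless specified.

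- For (i), choose a uniform block $i$. Earlier blocks vote $+1$, later blocks vote $-1$, and block $i$ votes a fair sign $\xi_{ti}$. Put $N=T/(3K)$.
- For (ii), choose $\phi$ uniformly in $[0,\pi/2]$, and let $q=\sin^2\phi$. Each block independently votes $+1$ with probability $q$. Put $\xi_{ti}=(\mathbf 1[\text{block }i\text{ votes }+1]-q)/\sqrt{q(1-q)}$ and $N=T/3$.

In (i), the ballots are those of i.i.d. queries to threshold teachers. In (ii), the same is true after sorting each ballot, which does not change its tally.

Let $Y_t$ indicate that answer $t$ is $+1$, and let $f_t(v)$ be its mean given that ballot $t$ is $v$. Each unanimous ballot has probability at least $1/3$. Tolerance therefore gives $f_t(\mathbf 1)-f_t(-\mathbf 1)\ge0.4$.

Condition on ballot $t$ being a probe. In (i), telescoping over the blocks gives $\mathbb E[Y_t\sum_i\xi_{ti}]\ge0.2/K$. In (ii), differentiation gives $\frac{d}{d\phi}\mathbb E[Y_t\mid\phi]=2\,\mathbb E[Y_t\sum_i\xi_{ti}\mid\phi]$, and integration then gives $\mathbb E[Y_t\sum_i\xi_{ti}]\ge0.4/\pi$. In both cases, some block $i$ satisfies
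$$\mathbb E\sum_tY_t\xi_{ti}\ge\frac N{8K}.$$

Independently redraw the votes of block $i$ that define the nonzero $\xi_{ti}$, keeping all other choices fixed. Let $Y'_t$ be the resulting indicators. Given those choices and $Y'$, the original $\xi_{ti}$ are independent and centered. Also $\mathbb E\sum_t\xi_{ti}^2=N$ and $\mathbb E\sum_t|\xi_{ti}|\le N$. In particular, $\mathbb E|\sum_tY'_t\xi_{ti}|\le\sqrt N$.

For each fixed pair of ballot sequences, apply group privacy to the positive part of $\sum_tY_t\xi_{ti}$, which is at most $\sum_t|\xi_{ti}|$. Averaging gives
$$\frac N{8K}\le e^2\sqrt N+\frac N{16K}.$$
Hence $N=O(K^2)$, which proves both claims. $\square$

For finite Littlestone dimension, we repeatedly split the teachers into groups that are nearly unanimous. This is an online, private form of the splitting argument in the stable regularity lemma [18].

**Theorem 4.2** (Finite Littlestone dimension). *For $L\ge1$ and $k\ge2^{O(L)}\log(2/\delta)\log(2m)/\epsilon$, there is an $(\epsilon,\delta)$-DP aggregator with the following guarantee. If the teachers lie in any class of Littlestone dimension at most $L$, then on $m$ adaptively chosen queries, with probability at least $0.9$, every uncontested query receives its majority label.*

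*Proof.* Set
$$D=300L,\quad b=\frac{2^{-D}k}{20100},\quad \lambda=\frac2\epsilon\Big(4+\ln\frac3\delta\Big),\quad \kappa=100\ln(100\cdot2^Dm).$$
The assumption on $k$ ensures $b\ge\lambda D\kappa$.

Maintain a binary tree of sets of teachers, with a published weight $w_C$ at each node $C$. The root is $[k]$ and has weight $k$. A leaf is *open* if its depth is less than $D$ and $w_C\ge200b$.

Given a ballot, compute $y_C=\mathsf{Test}(\sum_{j\in C}v_j/w_C,\,0.9,\,\kappa)$ at each open leaf. If the result is $\perp$, split $C$ according to the current votes. Give each child $C'$ the weight $|C'|+\mathsf{Lap}(\lambda D)$, and process the open children in the same way. Finally, output the sign of $\sum_Cw_Cy_C$, summed over the open leaves.

For privacy, note that only nodes containing teacher $i$ depend on it. Charge $1/D$ for each $\perp$ and each noisy weight at such a node. The total is at most $2$. The tests satisfy Lemma 2.6 with $\zeta=\kappa/(200b)$ and $\rho=1-e^{-1/D}$. Each weight has likelihood ratio at most $e^{1/(\lambda D)}$. Thus Lemma 2.5 applies.

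For accuracy, with probability at least $0.98$, all test noises have magnitude at most $0.01$ and all weights have error at most $b$. On this event, each child contains at most a $0.96$ fraction of its parent. Each open leaf also satisfies $|w_Cy_C-\sum_{j\in C}v_j|\le0.12|C|$. Leaves of weight less than $200b$ contain at most $201b\cdot2^D=0.01k$ teachers in total.

At each split, at most one child has the same Littlestone dimension as its parent. There are consequently at most $\binom D{\le L}$ nonempty nodes of depth $D$. They contain at most $(eD/L)^L\,0.96^Dk\le0.01k$ teachers. The weighted sum is therefore within $0.14k<k/3$ of $\sum_jv_j$, and has the correct sign on every uncontested query. $\square$

## 5 Discussion

**Implications for model-agnostic prediction:** For a fixed semialgebraic class of infinite Littlestone dimension, the optimal tolerance is $\tilde\Theta((\epsilon k)^2)$ from tallies and $\tilde\Theta((\epsilon k)^3)$ from ballots. The aggregator of [3] is thus essentially optimal for the information it reads, and the identities of the voters are worth another factor of about $\epsilon k$. Exceeding the cubic bound is possible exactly when the Littlestone dimension is finite. The same condition characterizes private PAC learning when the class is known [2, 7].

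**Limitations:** The utility guarantee of Algorithm 2 requires i.i.d. queries, or a batch from which queries can be sampled. We do not know whether cubic tolerance is possible for adaptive queries, or in polynomial time. The constants and the powers of $d$ and $\Lambda$ have not been optimized, so the improvement over [3] appears only when $\epsilon k$ exceeds a polynomial in $d$ and $\Lambda$.
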